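\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sg}{\boldsymbol\Sigma}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\VD}{\mathcal{VD}(N)}
\newcommand{\SD}{\mathcal{SD}(N)}

\title{Dyadic Factorization of Sparse Positive Definite Matrices\\
from One Orthogonality Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
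A positive definite matrix in nested dissection form has a sparse inverse
factor that is cheap to compute. Kos, Podg\'orski and Wu made this precise for
dyadic matrices of dimension $d$ and block size $k$: the factor and its inverse
are vertically dyadic, and sequential orthogonalization finds the factor in
$O(dk^2\log^2(d/k))$ flops, or $O(dk^2\log(d/k))$ flops for block-tridiagonal
input. We give a short proof of these results for the same algorithm. The
factorization follows, without induction or elimination, from one orthogonality
relation between subspaces attached to a tree. Both complexity bounds follow
from counting how often a finished column is used. We also give short proofs of
two of their theorems on packing, and prove their conjecture on the optimal
orderings of a full band matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The inverse of a sparse positive definite (PD) matrix $\Sg$ is usually dense,
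so it is better kept in factored form. Finding such a form is a problem of
orthogonalization. The columns of a square matrix $\bP$ are orthonormal for the
inner product $\langle\mathbf x,\mathbf y\rangle=\mathbf x^\top\Sg\mathbf y$
exactly when
\begin{equation}
\label{eq:ON}
\bP^\top\Sg\bP=\bI .
\end{equation}
In that case $\bR=\bP^\top\Sg$ satisfies
\begin{equation}
\label{eq:cons}
\bP\bR=\bI,\qquad \Sg=\bR^\top\bR,\qquad \Sg^{-1}=\bP\bP^\top .
\end{equation}
The aim is therefore to find an orthonormal basis whose vectors have small
supports.

Kos, Podg\'orski and Wu \cite{KPW} treat this problem for dyadic matrices, a
block model of George's nested dissection \cite{George}. Their main result is
that $\bP$ and $\bR$ can be taken vertically dyadic and that sequential
orthogonalization computes $\bP$ at quasi-linear cost
\cite[Theorems 2.3 and 3.8]{KPW}. For block-tridiagonal matrices the cost drops
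by a logarithmic factor \cite[Theorem 3.10]{KPW}. Their proof follows the
intermediate matrices of the algorithm. It introduces diagonal, elongated and
incomplete dyadic patterns, establishes multiplication rules and costs for
them, and repeats the analysis with two refined patterns in the tridiagonal
case.

The structural part of this result has a longer history. The Cholesky factor
and its inverse are known to preserve every suitably ordered homogeneous
chordal pattern, and dyadic patterns are of this type; see
\cite[Lemma 5]{KR} and \cite[Theorem 3.1]{TV}. The effect of orderings on
inverse factors is studied in \cite{BT}. The standard argument by elimination
has two steps, showing first that Schur complements create no fill and then
that triangular inversion creates none. Closest to our viewpoint are the solver
of Tufo and Fischer \cite{TF} and the dyadic orthogonalization of band matrices
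by Liu, Nassar and Podg\'orski \cite{LNP}. Both rest on the fact that vectors
with separated supports are already orthogonal, and we use this idea too. We
also borrow the device of taking orthogonal complements of nested spaces from
the theory of wavelets; see \cite{SSO} for its connection with Cholesky
factorization.

Our contribution to the factorization is a simpler proof, with the algorithm
and the bounds unchanged. It has two ingredients. First, each block column of
$\bP$ is defined by itself, as a basis of an explicit subspace. One relation,
\eqref{eq:key} below, then gives both orthonormality and the pattern of
$\bP^{-1}$, and neither of the two arguments about fill is needed. Second, we
charge the work of a projection to the column being used, instead of the column
being built. A column is used at most $N-1$ times in a tree of height $N$, and
at most twice for tridiagonal input, because an interval has two ends. This
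replaces the auxiliary patterns and their multiplication rules, and the
tridiagonal case needs no analysis of its own. Only elementary linear algebra
is assumed.

Section~\ref{sec:dyadic} proves the factorization and Section~\ref{sec:alg}
its complexity; together they form the whole proof of the main result.
Section~\ref{sec:packing} is independent of them and concerns the packing
stage of \cite{KPW}. The Appendix treats an equality case that settles a
conjecture made there.

\section{Dyadic matrices and their factorization}
\label{sec:dyadic}

Let $n=2^N-1$, $d=kn$ and $[n]=\{1,\dots,n\}$. Vectors in $\mathbb R^d$ are
divided into $n$ blocks of length $k$, and $d\times d$ matrices into
$k\times k$ blocks $\bA_{uv}$. Supports are understood blockwise. We write
$\bP_v$ for the $v$th block column of $\bP$, and $\bE_v$ for that of the
identity matrix.

Number the nodes of the complete binary tree with $N$ levels from left to
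right. The node $v=2^{l-1}(2r-1)$ has \emph{level} $l$, and its subtree is the
interval
\[
I_v=\{w\in[n]:|w-v|<2^{l-1}\},
\]
denoted by $I'_{r,l}$ in \cite{KPW}. Any two subtrees are nested or disjoint,
and distinct subtrees of the same level are disjoint. We write $u\prec v$ if
$u\in I_v\setminus\{v\}$. A matrix $\bA$ is \emph{vertically dyadic},
$\bA\in\VD$, if $\bA_{uv}=\mathbf 0$ unless $u\in I_v$. It is
\emph{symmetrically dyadic}, $\bA\in\SD$, if $\bA_{uv}=\mathbf 0$ unless
$u\in I_v$ or $v\in I_u$. Block-tridiagonal matrices belong to $\SD$, since of
two consecutive integers the odd one lies in the subtree of the even one.

Fix a PD matrix $\Sg\in\SD$. Orthogonality of vectors in $\mathbb R^d$ will
always refer to $\mathbf x^\top\Sg\mathbf y$. Let $\mathcal U(J)$ be the space
of vectors supported on $J\subseteq[n]$, and let $\mathcal W_v$ be the
orthogonal complement of $\mathcal U(I_v\setminus\{v\})$ in $\mathcal U(I_v)$.
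Its dimension is $k$.

\begin{theorem}
\label{th:factor}
For each $v\in[n]$, let the columns of $\bP_v$ be any orthonormal basis of
$\mathcal W_v$. Then $\bP\in\VD$, $\bP^\top\Sg\bP=\bI$, and
$\bR=\bP^{-1}=\bP^\top\Sg\in\VD$.
\end{theorem}

\begin{proof}
We have $\bP\in\VD$ because $\mathcal W_v\subseteq\mathcal U(I_v)$. Moreover,
\begin{equation}
\label{eq:key}
\mathcal W_u\perp\mathcal U(I_v)\qquad\text{whenever } u\notin I_v .
\end{equation}
Indeed, either $I_v\subseteq I_u\setminus\{u\}$, and \eqref{eq:key} holds by
the definition of $\mathcal W_u$, or $I_u$ and $I_v$ are disjoint. In the
second case no node of either subtree descends from a node of the other, so
$\Sg$ vanishes on $I_u\times I_v$.

If $u\ne v$, then $u\notin I_v$ or $v\notin I_u$, so \eqref{eq:key} gives
$\mathcal W_u\perp\mathcal W_v$. This proves \eqref{eq:ON}. The columns of
$\bE_v$ lie in $\mathcal U(I_v)$, so \eqref{eq:key} also gives
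$\bR_{uv}=\bP_u^\top\Sg\bE_v=\mathbf 0$ for $u\notin I_v$.
\end{proof}

\section{Sequential orthogonalization and its complexity}
\label{sec:alg}

Let $\bG(\cdot)$ be any routine which, for a PD $k\times k$ matrix $\bS$,
returns a matrix with $\bG(\bS)^\top\bS\,\bG(\bS)=\bI$ in $O(k^3)$ flops. The
Gram--Schmidt process is an example. Algorithm~\ref{alg:seq} is Algorithm~1 of
\cite{KPW} in our notation. The submatrix $\Sg^{(l,l)}$ has its rows and
columns at level $l$, while $\Sg^{(<l,l)}$ has its rows at levels below $l$ and
its columns at level $l$. As in \cite{KPW}, blocks known to vanish are skipped.

\begin{algorithm}[ht]
\caption{Sequential orthogonalization \cite{KPW}}
\label{alg:seq}
\begin{algorithmic}
\STATE \textsc{Input:} a PD matrix $\Sg\in\SD$
\STATE $\bQ\leftarrow$ the empty matrix
\FOR{$l=1$ to $N$}
\STATE $\bZ=\bQ^\top\Sg^{(<l,l)}$;\quad
       $\bS=\Sg^{(l,l)}-\bZ^\top\bZ$;\quad $\bA=\bQ\bZ$
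\STATE $\bG_l=\operatorname{diag}\bigl(\bG(\bS_{vv}):v\text{ of level }l\bigr)$
\STATE $\bQ\leftarrow\begin{bmatrix}\bQ&-\bA\bG_l\\ \mathbf 0&\bG_l\end{bmatrix}$
\ENDFOR
\STATE \textsc{Return:} $\bP=\bQ$, with blocks indexed by their nodes
\end{algorithmic}
\end{algorithm}

Fix the block pattern in which the input is given, such as the full dyadic or
the tridiagonal one. The \emph{boundary} $B_u$ of the subtree $I_u$ is the set
of nodes $v\succ u$ for which this pattern contains a block in
$I_u\times\{v\}$. In the asymptotic bounds we take $N\ge2$, so that
$N=O(\log(d/k))$.

\begin{theorem}
\label{th:main}
For a PD matrix $\Sg\in\SD$, Algorithm~\ref{alg:seq} returns a matrix $\bP$ as
in Theorem~\ref{th:factor} using
\begin{equation}
\label{eq:cost}
O\Bigl(k^3\sum_{u=1}^n|I_u|\,(1+|B_u|)\Bigr)
\end{equation}
flops. This is $O(dk^2\log^2(d/k))$ in general and $O(dk^2\log(d/k))$ if $\Sg$
is block-tridiagonal.
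\end{theorem}

\begin{proof}
\emph{Correctness.} Suppose that the block columns computed at levels below
$l$, extended by zeros, are orthonormal bases of the corresponding spaces
$\mathcal W_u$. Complete them in any way to a matrix $\bP$ as in
Theorem~\ref{th:factor}. The blocks of $\bZ$ are then
$\bR_{uv}=\bP_u^\top\Sg\bE_v$, with $v$ of level $l$ and $u$ of lower level.
Since $\bR\in\VD$ and $\bP_u$ is supported on $I_u$, an off-diagonal block
$\bR_{uv}$ vanishes unless $v\in B_u$. Thus the algorithm's new column at $v$
is $\mathbf X_v\bG(\bS_{vv})$, where
\begin{equation}
\label{eq:step}
\mathbf X_v=\bE_v-\sum_{u:\,v\in B_u}\bP_u\bR_{uv},\qquad
\bS_{vv}=\Sg_{vv}-\sum_{u:\,v\in B_u}\bR_{uv}^\top\bR_{uv}.
\end{equation}
The other blocks of $\bS$ vanish, since $\Sg^{(l,l)}$ is block-diagonal and no
node has two ancestors of level $l$.

By $\bP\bR=\bI$ and $\bR^\top\bR=\Sg$, the quantities in \eqref{eq:step} are
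$\mathbf X_v=\bP_v\bR_{vv}$ and $\bS_{vv}=\bR_{vv}^\top\bR_{vv}$. The $v$th
block of $\mathbf X_v$ is the identity. Hence the columns of $\mathbf X_v$ form
a basis of $\mathcal W_v$ with Gram matrix $\bS_{vv}$. In particular
$\bS_{vv}$ is PD, and $\mathbf X_v\bG(\bS_{vv})$ is an orthonormal basis of
$\mathcal W_v$, as required.

\emph{Cost.} A pair $(u,v)$ with $v\in B_u$ takes $|I_u|$ block products for
$\bR_{uv}$, another $|I_u|$ for $\bP_u\bR_{uv}$, and one for
$\bR_{uv}^\top\bR_{uv}$. Normalizing column $u$ takes one call of $\bG$ and
$|I_u|$ block products. Each call or product, with the accompanying addition,
costs $O(k^3)$ flops. This gives \eqref{eq:cost}.

Subtrees of one level are disjoint, so $\sum_u|I_u|\le nN$. A node has at most
$N-1$ proper ancestors, so $1+|B_u|\le N$ and the cost is $O(k^3nN^2)$. In the
tridiagonal case $B_u$ can contain only the two integers adjacent to the
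interval $I_u$, and the cost is $O(k^3nN)$.
\end{proof}

Counting by columns also yields the cost of full inversion,
\cite[Theorem 3.7]{KPW}.

\begin{corollary}
\label{cor:inv}
For $\bP,\bQ\in\VD$, the product $\bP\bQ^\top$ can be computed in $O(d^2k)$
flops. So can the inverse of a PD matrix $\Sg\in\SD$.
\end{corollary}

\begin{proof}
The sum $\bP\bQ^\top=\sum_v\bP_v\bQ_v^\top$ takes
$\sum_v|I_v|^2\le\sum_{l=1}^N n2^l=O(n^2)$ block products. For the inverse, use
\eqref{eq:cons}, Theorem~\ref{th:main} and $N^2=O(n)$.
\end{proof}

\begin{remark}
The proofs of Theorem~\ref{th:factor} and of \eqref{eq:cost} do not use that
the tree is binary or complete. They hold for any rooted forest, with the level
of $v$ defined as the number of nodes on a longest downward path from $v$.
Incomplete dyadic matrices therefore need no padding.
\end{remark}

\section{Packing and optimal permutations}
\label{sec:packing}

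In \cite{KPW}, factorization is preceded by a reordering that moves the nonzero
entries towards the diagonal. In this section $\Sg$ is a symmetric $d\times d$
$0$-$1$ matrix with unit diagonal, and indices refer to single rows. For a
permutation $\pi$ that places row $i$ at position $\pi(i)$, put
\[
D_i=\{j:\Sg_{ij}=1\},\qquad D(T)=\bigcup_{i\in T}D_i,\qquad
\ell_i=\max_{j\in D_i}|\pi(i)-\pi(j)| .
\]
The elements of $D_i$ are the \emph{neighbors} of row $i$, and $\ell_i$ is its
\emph{half-width}. A permutation is \emph{optimal} if it minimizes
$\sum_i\ell_i$.

\subsection{Approximate distances}

The packing method estimates $|\pi(i)-\pi(j)|$ by
$\frac12|D_i\triangle D_j|$. Its error bound, \cite[Theorem 4.2]{KPW}, is an
instance of the triangle inequality.

\begin{theorem}
Let $\delta=|\pi(i)-\pi(j)|$. If $|\ell_i-\ell_j|\le\delta\le\ell_i+\ell_j$,
then
\[
\bigl|\,2\delta-|D_i\triangle D_j|\,\bigr|
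\le(2\ell_i+1-|D_i|)+(2\ell_j+1-|D_j|).
\]
\end{theorem}

\begin{proof}
The interval $C_i=\{t\in\mathbb Z:|t-\pi(i)|\le\ell_i\}$ contains $\pi(D_i)$.
By assumption $C_i$ and $C_j$ meet, and their corresponding endpoints are at
distances $\delta\pm(\ell_i-\ell_j)\ge0$. Hence $|C_i\triangle C_j|=2\delta$.
The size of the symmetric difference is a metric, so replacing $C_i,C_j$ by
$\pi(D_i),\pi(D_j)$ changes it by at most
$|C_i\setminus\pi(D_i)|+|C_j\setminus\pi(D_j)|$.
\end{proof}

\subsection{Permuted full band matrices}

The \emph{full band matrix} of half-bandwidth $\lambda$ has
$D_i=\{j\in[d]:|i-j|\le\lambda\}$. We assume $1\le\lambda\le d-2$, since
otherwise every permutation leaves the matrix unchanged. We bound the
half-widths through the sizes of neighborhoods, an idea that goes back to
Harper's work on bandwidth \cite{Harper}.

\begin{lemma}
\label{lem:iso}
For the full band matrix, if $T\ne\emptyset$ and $D(T)\ne[d]$, then
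$|D(T)|\ge|T|+\lambda$. Equality implies that $T$ is an initial or a terminal
segment of $[d]$.
\end{lemma}

\begin{proof}
Take $w\in[d]\setminus D(T)$. If $T$ has elements below $w$, then the $\lambda$
integers following the largest of them lie in $D(T)\setminus T$ and below $w$.
The mirror statement holds above $w$, and the inequality follows. In case of
equality, $T$ lies on one side of $w$, say below, and $D(T)\setminus T$
consists of the $\lambda$ integers following $\max T$. Then $i\in T$ and $i>1$
imply $i-1\in T$, so $T$ is an initial segment.
\end{proof}

\begin{theorem}
\label{th:band}
A permutation is optimal for a permuted full band matrix if and only if it
restores the full band form.
\end{theorem}

Sufficiency is \cite[Theorem 5.1]{KPW}. In the remark following that theorem,
necessity is stated when
$\lfloor d/\lambda\rfloor>\lfloor(d-1)/(\lambda+1)\rfloor$ and conjectured in
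the remaining cases. We prove sufficiency here and necessity in the Appendix.

\begin{proof}[Proof of sufficiency]
Relabel the rows so that $\Sg$ is the full band matrix, and let $\pi$ be
arbitrary. Put $c=\lfloor d/2\rfloor$, $L=\pi^{-1}([c])$ and
$f(i)=\max\pi(D_i)$. List $L$ as $i_1,\dots,i_c$ in nondecreasing order of $f$,
and put $T_j=\{i_1,\dots,i_j\}$. Since $\pi(D(T_j))\subseteq[f(i_j)]$,
Lemma~\ref{lem:iso} gives
\begin{equation}
\label{eq:f}
f(i_j)\ge|D(T_j)|\ge\min(j+\lambda,d).
\end{equation}
Consequently,
\begin{equation}
\label{eq:left}
\sum_{i\in L}\ell_i\ge\sum_{i\in L}\bigl(f(i)-\pi(i)\bigr)
=\sum_{j=1}^c\bigl(f(i_j)-j\bigr)\ge\sum_{j=1}^c\min(\lambda,d-j).
\end{equation}
The same argument for the reversed permutation $d+1-\pi$, with $d-c$ in place
of $c$, gives
\begin{equation}
\label{eq:right}
\sum_{i\notin L}\ell_i\ge\sum_{j=c+1}^d\min(\lambda,j-1).
\end{equation}
In the full band form, row $j$ has half-width $\min(\lambda,\max(d-j,j-1))$, so
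both bounds are attained.
\end{proof}

\section{Conclusions}

The dyadic factorization rests on the fact that two subtrees are nested or
disjoint. Nested subtrees give orthogonality by construction, and disjoint ones
give it by sparsity. The cost of the algorithm is bounded by the sum, over all
subtrees, of the size times one plus the size of the boundary, and the dyadic
and block-tridiagonal bounds are two evaluations of this sum. For packing, a
count of neighbors determines all optimal orderings of a full band matrix. That
argument does not address band matrices with missing entries, for which
\cite{KPW} reports simulations.

\appendix
\section{The equality case for full band matrices}

\begin{proof}[Proof of necessity in Theorem~\ref{th:band}]
Keep the notation of the sufficiency proof and let $\pi$ be optimal. Then
\eqref{eq:f}, \eqref{eq:left} and their mirror images leading to
\eqref{eq:right} are all equalities. In particular:
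\begin{itemize}
\item[(a)] a row $i\in L$ has a neighbor at position $\pi(i)+\ell_i$, and none
after position $c+\lambda$;
\item[(b)] a row $i\notin L$ has a neighbor at position $\pi(i)-\ell_i$, and
none before position $c+1-\lambda$.
\end{itemize}

We first locate some fixed points of $\pi$. Let $j\le c$ and $j+\lambda<d$;
this includes $j=1$. Equality in \eqref{eq:f} shows that
$\pi(D(T_j))=[j+\lambda]$ and, by Lemma~\ref{lem:iso}, that $T_j$ is an initial
or a terminal segment. Reversing the row labels is a symmetry of $\Sg$, so we
may assume $T_1=\{1\}$. As $1\in T_j\ne[d]$, we get $T_j=[j]$ and hence
$\pi([j+\lambda])=[j+\lambda]$. The last identity is trivial when
$j+\lambda=d$. Comparing consecutive values of $j$, we find that $\pi$ fixes
every $t\in[d]$ with
\begin{equation}
\label{eq:fix1}
\lambda+2\le t\le c+\lambda .
\end{equation}
In the mirror argument, the set playing the role of $T_1$ is $\{1\}$ or
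$\{d\}$, and its neighbors occupy the last $\lambda+1$ positions. It must be
$\{d\}$, because $\pi(D_1)=[\lambda+1]$ and $\lambda+1<d$. Therefore $\pi$ also
fixes every $t\in[d]$ with
\begin{equation}
\label{eq:fix2}
c+1-\lambda\le t\le d-\lambda-1 .
\end{equation}

Suppose now that $M=\max_i\ell_i>\lambda$. By (a) and (b), a row of half-width
$M$ has a neighbor $M$ positions away in the direction of the other half. This
neighbor also has half-width $M$, by maximality. Repeating the step until it
crosses from one half to the other, we obtain neighboring rows at positions
$p\le c<q$ with $q-p=M$. By (a), (b) and $M>\lambda$, the position $q$
satisfies \eqref{eq:fix1} and $p$ satisfies \eqref{eq:fix2}. So these rows are
$p$ and $q$ themselves, and they cannot be neighbors because $q-p>\lambda$.

Hence all nonzero entries of the reordered matrix lie within distance $\lambda$
of the diagonal. Reordering preserves their number, so they fill the band.
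\end{proof}

\end{document}
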